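\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\def\E{{\mathbb E}}
\def\Tr{{\mathrm{Tr}\,}}
\def\CP{{\cal P}}
\def\CS{{\cal S}}
\def\CU{{\cal U}}
\def\CV{{\cal V}}
\def\vep{\varepsilon}
\def\D{\Delta}
\def\st#1{\vskip 0.2cm\noindent{\bf #1}}
\def\pf{\vskip 0.2cm\noindent{\it Proof. }}

\begin{document}

\title{On high moments of invariant multi-affine polynomials of random matrices and deviations of subgraph statistics of large random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a real symmetric $n$-dimensional random matrix with independent identically distributed entries, and a polynomial of bounded degree that is affine in each entry and invariant under renumbering of the indices. For every even $k$ we determine the $L^k$-norm of the centered polynomial up to a factor that depends on the degree only. The coefficients may have any signs, and the entries may have any law with a finite $k$-th moment. The answer is a variational formula in a bounded number of real variables. It extends to all degrees Lata\l a's estimate for sums of independent identically distributed random variables.

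For Erd\H os-R\'enyi graphs with edge probability $p\le 1/2$, this gives the order of these norms for every linear combination of subgraph counts of bounded size. Induced counts, signed counts and the number of $q$-step walks from a vertex are included. For $k\ge\ln(1/p)$ we get matching upper and lower bounds for the absolute deviations that occur with probability $e^{-\Theta(k)}$.
\end{abstract}

\section{Introduction}

Many characteristics of random graphs and random matrices are polynomials in the matrix entries that do not depend on the numbering of the vertices. Their concentration is governed by moments whose order grows with the dimension. These moments are the subject of the present paper.

Let $M$ be a real symmetric $n\times n$ matrix with zero diagonal, whose entries above the diagonal are independent and identically distributed. The main example is the adjacency matrix $A$ of the Erd\H os-R\'enyi graph,
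$$
P(A_{ij}=1)=1-P(A_{ij}=0)=p=\rho/n,\quad 1\le i<j\le n.
\eqno(1.1)
$$
Another one is the dilute matrix with entries $A_{ij}w_{ij}$, where $w_{ij}$ are independent weights. We write $\|X\|_k=(\E|X|^k)^{1/k}$.

The simplest polynomial of this kind is the degree of a vertex. Khorunzhiy \cite{Kh} compared its moments and centered moments with the Bell and restricted Bell polynomials, found their asymptotics as $k,\rho\to\infty$, and used $k$ of order $\ln n$ to control the maximal degree. At the end of Section 3 of that paper the same question is raised for weighted degrees and for the number of $q$-step walks
$$
S_i(q)=\sum_{j=1}^n (A^q)_{ij},
\eqno(1.2)
$$
centered or not.

For linear statistics the order of magnitude is known in full generality. Lata\l a \cite{L97} proved that independent copies of a symmetric random variable $\xi$ satisfy
$$
\Big\|\sum_{i=1}^n\xi_i\Big\|_k\asymp
\sup\Big\{\frac ks\Big(\frac nk\Big)^{1/s}\|\xi\|_s:\ \max(2,k/n)\le s\le k\Big\},
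\eqno(1.3)
$$
with constants independent of $n$, $k$ and the law of $\xi$. The uniformity in the law is essential for sparse graphs, where the law changes with $n$.

For polynomials of higher degree, explicit two-sided bounds have been obtained under regularity assumptions on the law. These include Gaussian variables \cite{L06}, log-concave tails in degree at most three \cite{AL}, log-convex tails \cite{KL}, and non-negative chaoses with regularly growing moments \cite{Me}. Such assumptions do not hold uniformly for (1.1) as $p\to0$. The upper bounds of \cite{Ad,DW,GLZ,KV,SS} do apply to sparse variables, but in general they cannot be reversed with constants independent of $k$ and $p$.

Ordinary subgraph counts have their own literature. Janson, Oleszkiewicz and Ruci\'nski \cite{JOR} found the exponent of the upper tail up to a factor $\ln(1/p)$; see \cite{JR} for rooted graphs. This factor was removed for cliques in \cite{Ch,DK}. Sharp asymptotics are known for regular graphs \cite{BB,HMS} and, in a range of $p$, for irregular ones \cite{CHMS}. The examples of \v Sileikis and Warnke \cite{SW} show that several mechanisms compete even for one fixed graph. All these counts have non-negative coefficients, which is no longer true for induced and signed counts.

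We prove an analog of (1.3) for all invariant polynomials of bounded degree that are affine in each entry. There is no condition on the signs of the coefficients, and none on the law beyond the existence of the moment. The order $k$ is any even integer. Our formula determines $\|X-\E X\|_k$ up to a constant factor, so in degree one it is less precise than the asymptotics of \cite{Kh}.

The formula is a maximum over block models, with one parameter for each vertex and each edge of a fixed graph. The main difficulty is to show that nothing more complicated than a block model can contribute. To do this we pick one random term of the polynomial under a tilted law, remove some of its entries, and measure the information needed to restore them. Linear programming duality converts these quantities into a block model.

The main results are stated in Section 2 and applied to random graphs in Section 3. Section 4 contains their proofs. Two auxiliary lemmas and some comments are placed in Section 5.

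\section{Moments of invariant polynomials}

We begin with a partite model to which the general case will be reduced. Let $H=(V,E)$ be a finite hypergraph. Here $E$ is a family of $d\ge1$ non-empty subsets that cover $V$, with repetitions allowed. Let $n_v$, $v\in V$, be positive integers. A {\it slot of class} $e\in E$ is a pair $(e,x)$ with $x\in\prod_{v\in e}[n_v]$. Every $h\in\prod_{v\in V}[n_v]$ determines by restriction one slot $h(e)$ of each class. For $B\subset E$ we put $h(B)=\{h(e):e\in B\}$.

Attach independent random variables $\xi_a$ to the slots, those of class $e$ being copies of a variable $\xi_e$, and consider
$$
X=X(\xi)=\sum_h\xi_h,\qquad \xi_h=\prod_{e\in E}\xi_{h(e)}.
\eqno(2.1)
$$

A {\it subgraph} is a set $J\subset V\cup E$, possibly empty, that contains the vertices of each of its edges. We identify $H$ with $V\cup E$. For positive numbers $(y_c)_{c\in V\cup E}$ we write $y^J=\prod_{c\in J}y_c$, so that
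$$
y^{J\cup J'}y^{J\cap J'}=y^Jy^{J'}.
\eqno(2.2)
$$
We call $y$ a {\it profile} if
$$
y_v\le n_v\ \ (v\in V),\qquad y_e\le 1\ \ (e\in E),\qquad y^J\ge1\ \hbox{ for all subgraphs }J.
\eqno(2.3)
$$
For a profile $y$, a non-empty $B\subset E$ and an even $k\ge2$ we put
$$
\Phi_B(y)=\min_{J\supset B}y^J,\qquad
\omega_e(y)=\min\Big\{y_e^{-1/s}\|\xi_e\|_s:\ s\hbox{ even},\ \frac k{\Phi_e(y)}\le s\le k\Big\},
\eqno(2.4)
$$
where $\Phi_e=\Phi_{\{e\}}$. Finally, let
$$
T_k(H)=\sup_{y,\CP}\ y^H\prod_{e\in E}\omega_e(y)\prod_{B\in\CP}\min\Big\{1,\sqrt{k/\Phi_B(y)}\Big\},
\eqno(2.5)
$$
where $y$ runs over the profiles and $\CP$ over the partitions of $E$.

\st{Theorem 2.1.} {\it Let $k\ge2$ be even, and suppose that $\E\xi_e=0$ and $\|\xi_e\|_k<\infty$ for all $e$. There are constants $c,C>0$, depending on $H$ only, with the following properties:

\vskip 0.1cm\noindent a) the sum (2.1) satisfies
$$
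c\,T_k(H)\le\|X\|_k\le C\,T_k(H);
\eqno(2.6)
$$

\noindent b) there are symmetric variables $\xi'_e$, each with values in a set $\{-w_e,0,w_e\}$, such that $\|\xi'_e\|_s\le\|\xi_e\|_s$ for all even $s\le k$ and the corresponding sum $X'$ satisfies $\|X'\|_k\ge c\|X\|_k$.}

\vskip 0.2cm
A profile describes a random hypergraph with $y_v$ vertices of class $v$ and density $y_e$ in class $e$. It contains about $y^H$ copies of $H$, and these copies use only about $\Phi_e(y)$ slots of class $e$. In the $k$-th moment each such slot is therefore repeated about $k/\Phi_e(y)$ times, which explains the range of $s$ in (2.4). The last product in (2.5) accounts for cancellations. Part b) says that every law can be replaced by diluted random signs. In degree one these are the variables that lead to the strongly restricted Bell polynomials of \cite{Kh}.

\vskip 0.2cm
{\it Remark.} If $H$ has one vertex and one edge, then the choice $y_v=n$, $y_e=N/n$ gives
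$$
T_k=\sup_{1\le N\le n}\ \min\{N,\sqrt{kN}\}\ \min_{k/N\le s\le k}(n/N)^{1/s}\|\xi\|_s ,
$$
with $s$ even. By Theorem 2.1 this is equivalent to (1.3). For centered Bernoulli variables with $\rho\ge1$, the value $N=\rho$ produces $\sqrt{k\rho}$ when $\rho\ge k$, and $N=k/\ln(k/\rho)$ produces $k/\ln(k/\rho)$ when $\rho\ll k$. These are the two extreme regimes of the restricted Bell polynomials in \cite{Kh}.

\vskip 0.2cm
We return to the matrix $M$. Fix $r\ge0$ and call the indices $1,\dots,r$ {\it roots}. We say that a real polynomial $X$ in $(M_{ij})_{i<j}$ is {\it invariant} if it is affine in each entry, contains no entry joining two roots, and is preserved by the permutations of $\{r+1,\dots,n\}$. Its coefficients may depend on $n$ and on the law of the entries. Expanding in the centered entries, as in Janson's orthogonal decomposition \cite{Ja}, we get
$$
X-\E X=\sum_H c_H\tilde X_H,\qquad
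\tilde X_H=\sum_h\ \prod_{\{u,v\}\in E(H)}\big(M_{h(u)h(v)}-\E M_{12}\big).
\eqno(2.7)
$$
Here $H$ runs over the isomorphism classes of simple graphs with $r$ labelled roots and at least one edge, having no edge between roots and no isolated non-root vertex. The maps $h$ are the injections into $[n]$ that fix the roots.

Deleting the roots from the edges turns $H$ into a hypergraph on its non-root vertices. We define $T_k(H)$ by (2.5) with $n_v=n$ and $\xi_e=\xi=M_{12}-\E M_{12}$, and put
$$
\Theta_k(X)=\sum_H|c_H|\,T_k(H).
\eqno(2.8)
$$

\st{Theorem 2.2.} {\it Let $X$ be an invariant polynomial of degree at most $d$. Let $n\ge r+2d$, let $k\ge2$ be even, and let $\|\xi\|_k<\infty$. Then
$$
c\,\Theta_k(X)\le\|X-\E X\|_k\le C\,\Theta_k(X),
\eqno(2.9)
$$
where $c,C>0$ depend on $d$ and $r$ only. If moreover $\|\xi\|_{2k}\le\alpha\|\xi\|_k$ with $\alpha\ge1$, then, with constants of the same kind,
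$$
P\big(|X-\E X|>C\Theta_k(X)\big)\le e^{-k},\qquad
P\big(|X-\E X|\ge c\,\Theta_k(X)\big)\ge(2\alpha)^{-Ck}.
\eqno(2.10)
$$}

\section{Subgraph statistics of random graphs}

Consider the matrix (1.1) with $0<p\le1/2$. Since $A_{ij}^2=A_{ij}$, every polynomial in its entries can be made affine in each of them. Also,
$$
\frac12\,p^{1/s}\le\|A_{12}-p\|_s\le p^{1/s},\quad s\ge2.
\eqno(3.1)
$$
In this section we therefore compute $\omega_e$, $T_k$ and $\Theta_k$ with $p^{1/s}$ in place of $\|\xi\|_s$.

\st{Theorem 3.1.} {\it Let $X$ be a polynomial of degree at most $d$ in the entries of $A$, where $p\le1/2$ and $n\ge2d+1$. Suppose that $X$ is preserved by all permutations of the vertices ($r=0$), or by all those that fix the vertex $1$ ($r=1$). Then $\|X-\E X\|_k\asymp\Theta_k(X)$ for every even $k\ge2$. For even $k\ge\ln(1/p)$,
$$
P\big(|X-\E X|>C\Theta_k(X)\big)\le e^{-k},\qquad
P\big(|X-\E X|\ge c\,\Theta_k(X)\big)\ge e^{-Ck}.
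\eqno(3.2)
$$
All constants depend on $d$ only.}

\pf Apply Theorem 2.2. By (3.1) one can take $\alpha=2p^{-1/(2k)}$, which is at most $2\sqrt e$ when $k\ge\ln(1/p)$. $\Box$

\vskip 0.2cm
The theorem covers the number of copies and the number of induced copies of any fixed graph, and all their linear combinations. The coefficients $c_H$ are found by substituting $A_{ij}=p+(A_{ij}-p)$. It also covers the walks (1.2), for which
$$
\|S_1(q)-\E S_1(q)\|_k\asymp\Theta_k(S_1(q)),\qquad
\|S_1(q)\|_k\asymp\E S_1(q)+\Theta_k(S_1(q)).
$$
This answers the question of \cite{Kh} for even $k$, up to a factor that depends on $q$. By the union bound, $\max_i|S_i(q)-\E S_i(q)|\le C\Theta_k(S_1(q))$ with probability at least $1-ne^{-k}$.

We now solve the variational problem for the signed triangle count. For related results on triangles and cycles in random graphs with a given number of edges, see \cite{AOG,NRS}.

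\st{Theorem 3.2.} {\it Let $n\ge7$, $1\le\rho\le n/2$ and $L=\ln(1/p)$. For even $k$ with $\ln n\le k\le n^2L$,
$$
\big\|\Tr(A-\E A)^3\big\|_k\asymp\sqrt{k\rho^3}+\frac k{\ln(e+k/\rho^3)}+\Big(\frac kL\Big)^{3/2},
\eqno(3.3)
$$
with absolute constants.}

\pf The trace equals $\tilde X_H$ for the triangle $H$. Given a profile, put $t_e=\max(1,y_e/p)$. Since $y_e\ge n^{-2}$ and $k\ge\ln n$, definition (2.4) gives
$$
t_e^{-\Phi_e/k}\le\omega_e\le C\,t_e^{-\min(k,\Phi_e)/(3k)},\qquad\hbox{and}\quad
y_e\omega_e^2\le p\ \hbox{ if }\Phi_e\ge k.
\eqno(3.4)
$$
The profile $y_v=\sqrt{k/L}$, $y_e=1$, with three blocks, yields the last term of (3.3). Next take $y_v=n$, $y_e=N^{1/3}/n$ and one block, where $N=\rho^3$ if $\rho^3\ge k$ and $N=k/\ln(e+k/\rho^3)$ otherwise. This yields the sum of the first two terms.

For the upper bound, let $T$ be the value in (2.5) of a pair $(y,\CP)$. Put $N=y^H$, and $a_e=y_uy_vy_e$ for $e=\{u,v\}$. Then $N^2=\prod_e a_ey_e$, $\Phi_e=\min(a_e,N)$, and $\Phi_B=N$ if $|B|\ge2$. Considering $y_e\le\sqrt p$ and $y_e>\sqrt p$ separately, we get from (3.4)
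$$
\min(k,\Phi_e)\,y_e\omega_e^2\le Ck/L.
\eqno(3.5)
$$
If no block has $\Phi_B=N$, then $T^2=\prod_e\min(k,a_e)y_e\omega_e^2\le C(k/L)^3$. Otherwise
$$
T^2\le N\min(N,k)\prod_e\omega_e^2.
$$
Call $e$ small if $a_e<\min(N,k)$, and let $j$ be the number of small edges. If $j=3$, then (3.5) applies again. So let $j\le2$.

Suppose that $N\ge k$. By (3.4), $T^2$ is at most $Ck\rho^3$, $Ck^2\rho p$ or $Ck^3p$ for $j=0,1,2$, respectively. Each of these is at most $C(k\rho^3+(k/L)^3)$.

Suppose that $N<k$, and let $t$ be the product of $t_e$ over the edges that are not small. Then
$$
T\le CNt^{-N/(3k)}\le C\min\{N,\ k/(1+\ln t)\}.
$$
This suffices if $k\ge L^3$, so let $k<L^3$. If $j=0$, then $t\ge N/\rho^3$. We get the first term of (3.3) when $N\le\sqrt{k\rho^3}$ and the second one otherwise. If $j=2$, the remaining edge has $y_e\ge1/N$. Hence $t\ge1/(pL^3)$ and $T\le Ck/L$, which suffices because $k\ge L$. If $j=1$, then $1<N/a_e\le\rho pt$ for the small edge $e$. Either $t\ge p^{-1/2}$ and again $T\le Ck/L$, or $\rho^3\ge p^{-3/2}\ge ck$ and $T\le Ck\le C\sqrt{k\rho^3}$. Theorem 3.2 is proved. $\Box$

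\section{Proof of Theorem 2.1 and Theorem 2.2}

In Subsections 4.1--4.5 the constants $c,C$ depend on $H$ only. We use the standard symmetrization inequality \cite{PG}: multiplying independent centered summands by independent random signs changes the $L^k$-norm of their sum by a factor of at most $2$. Applying it to each class in turn, we may assume that the $\xi_e$ are symmetric. We also assume that none of them vanishes identically. If $s(a)$ is the number of occurrences of the slot $a$ in $h_1(E),\dots,h_k(E)$, then
$$
\E X^k=\sum_{h_1,\dots,h_k}\ \prod_a\E\xi_a^{s(a)},
\eqno(4.1)
$$
and all terms are non-negative.

The lower bound is a direct construction. For the upper bound we introduce an auxiliary random pair $(\xi,h)$ and build a profile from one typical realization of it. The removal of entries in Subsection 4.4 is in the spirit of the Georgii-Nguyen-Zessin formula \cite{NZ}. Entropy was combined with linear programming to count copies of a hypergraph by Friedgut and Kahn \cite{FK}, and we also use the greedy construction of Edmonds \cite{Ed}.

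\subsection{Random signs}

In this subsection the array $\xi$ is deterministic. Let $\vep=(\vep_a)$ be independent uniform signs and put
$$
R=R(\xi)=\big(\E_\vep X(\vep\xi)^k\big)^{1/k}.
$$
By (4.1), $R$ is a non-decreasing function of the moduli $|\xi_a|$.

\st{Lemma 4.1.} {\it a) Let $\CP$ be a partition of $E$. For $B\in\CP$, let numbers $\beta_F\in[0,1]$ be attached to the sets $F$ of the form $h(B)$, with $\sum_F\beta_F^2\le k$ for each $B$. Then
$$
\sum_h|\xi_h|\prod_{B\in\CP}\beta_{h(B)}\le e^dR.
\eqno(4.2)
$$
b) If $R>0$, there are numbers $\theta_a(\xi)\ge0$ with sum $1$ over each class such that replacing the entries of any set $\CS$ of slots by zero leaves a value of $R$ at least $R\,(1-\sum_{a\in\CS}\theta_a)$.}

\pf a) Attach new independent signs $\vep'_F$ to the sets $F$. Then
$$
\Big\|\sum_h|\xi_h|\prod_{B\in\CP}\vep'_{h(B)}\Big\|_k\le R,
$$
because a $k$-tuple that uses every set $F$ an even number of times does the same for every slot. For each $B$, the function $\prod_F(1+\beta_F\vep'_F)$ has $L^1$-norm $1$ and $L^2$-norm at most $e^{k/2}$. By interpolation, its $L^{k/(k-1)}$-norm is at most $e$. Integrating against the product of these functions gives (4.2).

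b) The numbers $\theta(h)=R^{-k}\E_\vep[(\vep\xi)_hX(\vep\xi)^{k-1}]$ are non-negative and have sum $1$. Let $\theta_a$ be their sum over the $h$ with $a\in h(E)$. If $\xi'$ is the modified array, H\"older's inequality gives
$$
R(\xi')R^{k-1}\ge\E_\vep\big[X(\vep\xi')X(\vep\xi)^{k-1}\big]\ge R^k\Big(1-\sum_{a\in\CS}\theta_a\Big).\quad\Box
$$

For a set $F$ of slots we define
$$
D_F=\sum_{h:\,h(E)\supset F}\xi_h,\qquad \D_F=\Big(\sum_{F'\supset F}D_{F'}^2\Big)^{1/2}.
$$
Thus $D_\emptyset=X$, the quantity $\D_F$ decreases as $F$ grows, and
$$
\sum_a\D_{F\cup\{a\}}^2\le d\,\D_F^2.
\eqno(4.3)
$$
Let $\xi'$ be obtained by multiplying the entries of a set $\CS$ of at most $d$ slots by numbers $t_a\in[-1,1]$. Then $D_F(\xi')=\sum_{F'\subset\CS}D_{F\cup F'}(\xi)\prod_{a\in F'}(t_a-1)$. The triangle inequality gives
$$
|X(\xi')-X(\xi)|\le C\sum_{a\in\CS}\D_{\{a\}}(\xi),\qquad
|\D_F(\xi')-\D_F(\xi)|\le C_1\sum_{a\in\CS}\D_{F\cup\{a\}}(\xi),
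\eqno(4.4)
$$
with $C_1=C_1(d)\ge1$. In particular $\D_F(\xi')\le C\D_F(\xi)$. If only signs are changed, the reverse inequality holds as well.

Put $\psi(x)=\min(x^2,|x|)$. The next lemma uses a form of the lower bound for Rademacher sums of \cite{Hi}.

\st{Lemma 4.2.} {\it There is a function $K(\xi)\ge0$ such that, with the convention $0/0=0$,
$$
\sum_{F\ne\emptyset}\psi(k\D_F/K)\le k,\qquad \E_\vep K(\vep\xi)^{2k}\le(CR)^{2k}.
\eqno(4.5)
$$}

\pf Fix a non-empty $B\subset E$ and let $F$ run over the sets $h(B)$. Define $K_B$ by $\sum_F\psi(kD_F/K_B)=k$, or by $K_B=0$ if all $D_F$ vanish. The numbers $\beta_F=\min(1,k|D_F|/K_B)$ satisfy $\sum\beta_F^2\le k$ and $\sum\beta_F|D_F|=K_B$. As in Lemma 4.1, it follows that $K_B\le e\|\sum_F\vep'_FD_F\|_k$. Hence
$$
\E_\vep K_B(\vep\xi)^{2k}\le e^{2k}\,\E_{\vep,\vep'}\Big(\sum_h\vep'_{h(B)}(\vep\xi)_h\Big)^{2k}\le e^{2k}\,\E_\vep X(\vep\xi)^{2k},
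$$
since the signs $\vep'$ only remove non-negative terms from the expansion. Bonami's inequality \cite{Bo} for polynomials of degree $d$ in random signs gives
$$
\big(\E_\vep X(\vep\xi)^{2k}\big)^{1/2k}\le\Big(\frac{2k-1}{k-1}\Big)^{d/2}R\le3^{d/2}R.
\eqno(4.6)
$$
Take $K=2^d\sum_BK_B$. The first inequality in (4.5) follows from $\psi(\lambda x)\le\lambda\psi(x)$ for $0\le\lambda\le1$, from $\psi(\sqrt{\sum x_i^2})\le\sum\psi(x_i)$, and from the fact that a set $h(B)$ has at most $2^d$ subsets. $\Box$

\subsection{The lower bound}

Fix a profile $y$ and a partition $\CP$. Let $s_e$ be the least even integer with $s_e\ge k/\Phi_e(y)$. We first find $p_e\in(0,y_e]$ and $w_e>0$ such that
$$
w_ep_e^{1/s}\le\|\xi_e\|_s\quad(s=2,4,\dots,k),\qquad w_e(p_e/y_e)^{1/s_e}\ge\omega_e(y).
\eqno(4.7)
$$
The function $\chi(1/s)=\ln(y_e^{-1/s}\|\xi_e\|_s)$ is convex in $1/s$. If $s_e=2$, or if the chord of $\chi$ between $1/s_e$ and $1/(s_e-2)$ has non-negative slope, then $\chi(1/s)\ge\ln\omega_e(y)$ for all even $s\le k$. In this case we take $p_e=y_e$ and $w_e=\omega_e(y)$. Otherwise we write the line containing that chord as $\ln w_e+s^{-1}\ln(p_e/y_e)$. It lies below $\chi$ at all even $s\le k$, and (4.7) follows.

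Let $\xi'_e$ equal $\pm w_e$ with probability $p_e/2$ each, and zero otherwise. By (4.1) and (4.7), $\|X\|_k\ge\|X'\|_k$. We generate the support of $\xi'$ in two steps. A slot of class $e$ is opened with probability $y_e$, and an open slot is kept with probability $p_e/y_e$.

Call $h\in\prod_v[\lfloor y_v\rfloor]$ a copy if all its slots are open. The number $N$ of copies satisfies $\E N\ge2^{-|V|}y^H$. Classifying pairs by the vertices on which they agree, we get
$$
\E N^2\le\sum_J(y^H)^2/y^J\le C(y^H)^2.
$$
The number of distinct sets $h(B)$ that come from copies has mean at most $y^J$ for each $J\supset B$. By the Paley-Zygmund and Markov inequalities, with probability at least $c$ there are at least $cy^H$ copies and, for every $B$, at most $C\Phi_B(y)$ such sets.

Suppose that this event occurs. If $s_e\ge4$, then $\lfloor k/s_e\rfloor\ge\Phi_e(y)/4$. In each such class choose at random $\lfloor k/s_e\rfloor$ of the slots used by the copies, or all of them if there are fewer. For some choice, at least $cy^H$ copies use only chosen slots in these classes. The chosen slots are all kept with probability at least $\prod_e(p_e/y_e)^{k/s_e}$, and in the classes with $s_e=2$ every open slot is kept.

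Apply (4.2) with $\beta_F=\min\{1,\sqrt{k/(C\Phi_B(y))}\}$ on the sets that come from copies and $\beta_F=0$ elsewhere. Since $\E(X')^k=\E R(\xi')^k$, we obtain
$$
\|X'\|_k\ge c\,y^H\prod_ew_e(p_e/y_e)^{1/s_e}\prod_{B\in\CP}\min\Big\{1,\sqrt{k/\Phi_B(y)}\Big\}.
$$
By (4.7), this proves the lower bound in (2.6). It also shows that part b) of Theorem 2.1 follows from the upper bound in (2.6).

\subsection{An auxiliary random pair}

Both $\E X^k$ and $T_k(H)$ increase with the even moments of the entries. By truncating and rounding towards zero, we may assume that each $\xi_e$ takes finitely many values. We may also assume that
$$
P(\xi_e=0)\ge1/2.
\eqno(4.8)
$$
Indeed, multiplying the entries by independent Bernoulli variables of mean $1/2$ does not increase $T_k(H)$. By Jensen's inequality it reduces $\|X\|_k$ by a factor of at most $2^d$.

Put $Y=\max(|X|,R)$, so that $\E Y^k\le2\E X^k$. For a partition $\CP$ of $E$ with $|\CP|\le k-1$, define
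$$
\phi(\xi,h)=|\xi_h|\prod_{B\in\CP}\min\{1,k\D_{h(B)}/Y\},\qquad W(\xi,h)=Y^{k-1}\phi(\xi,h).
$$
Both are taken to be zero when $\xi_h=0$, and they are positive otherwise. Because $|\CP|\le k-1$, the weight $W$ is non-decreasing as a function of $Y$ and of the $\D_{h(B)}$.

\st{Lemma 4.3.} {\it The partition can be chosen so that $Z:=\E\sum_hW(\xi,h)\ge c\,\E X^k$.}

\pf Fix $\xi$ and $h$. For $t\in[-1,1]^E$, let $\xi^t$ be the array in which $\xi_{h(e)}$ is multiplied by $t_e$, and let $x(t)=X(\xi^t)$. This function is affine in each $t_e$, so $x_*=\max|x|$ is attained at a vertex of the cube. The expansion preceding (4.4) shows that the mixed derivatives satisfy $|\partial_Bx|\le C\D_{h(B)}$. We claim that, for $\sigma$ uniform on $\{\pm1\}^E$,
$$
\Big|\E_\sigma\Big[x(\sigma)^{k-1}\prod_e\sigma_e\Big]\Big|\le
C\sum_{|\CP|\le k-1}x_*^{k-1}\prod_{B\in\CP}\min\{1,k\D_{h(B)}/x_*\}.
\eqno(4.9)
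$$

Let first $k>d$, and put $E'=\{e:k\D_{\{h(e)\}}<x_*\}$. The left-hand side is at most $\max|\partial_{E'}(x^{k-1})|$. By the chain rule this is at most the sum, over the partitions of $E'$, of $x_*^{k-1}\prod_B(Ck\D_{h(B)}/x_*)$. Adding the edges outside $E'$ as singletons gives (4.9).

If $k\le d$, write $x(t)=\sum_Bb_B\prod_{e\in B}t_e$, where $|b_B|\le\min(x_*,C\D_{h(B)})$. The mean in (4.9) is a sum of boundedly many products $b_{B_1}\cdots b_{B_{k-1}}$ in which the sets $B_i$ cover $E$. Shrinking these sets to a partition gives (4.9) again.

By symmetry, $\E[\xi_hX^{k-1}]=\E[\xi_h\,x(\sigma)^{k-1}\prod_e\sigma_e]$. By (4.4) and the monotonicity of $W$, the right-hand side of (4.9) times $|\xi_h|$ is at most $C\sum_\CP\sum_\sigma W(\xi^\sigma,h)$. It remains to take expectations and sum over $h$. $\Box$

\vskip 0.2cm
We fix this partition and introduce the probability law
$$
Q(\xi,h)=P(\xi)\,W(\xi,h)/Z.
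\eqno(4.10)
$$
Its marginal and conditional probabilities are also denoted by $Q$. We say that a statement holds {\it typically} if, for every $\delta>0$, it holds with $Q$-probability at least $1-\delta$, with constants that depend on $H$ and $\delta$ only. The number of such statements below is bounded in terms of $H$. So we can fix $\delta=\delta(H)$ for which some pair $(\xi,h)$ satisfies all of them.

Most of them follow from one elementary fact. If $U,U'$ are functions of $(\xi,h)$, and $\nu\ge0$ satisfies $\sum_u\nu(u|u')\le1$ for all $u'$, then
$$
Q(U|U')\ge\delta\,\nu(U|U')\quad\hbox{with probability at least }1-\delta.
\eqno(4.11)
$$

For a subgraph $J$, let $h_J$ be the restriction of $h$ to the vertices of $J$. Put
$$
\Sigma_J=\sum_{h':\,h'_J=h_J}\phi(\xi,h'),\qquad\Sigma=\Sigma_\emptyset,\qquad
N_J=\frac\Sigma{\Sigma_J}=\frac1{Q(h_J|\xi)}.
$$
We write $N_B$ and $N_e$ for the subgraphs formed by $B$, or by $e$, together with their vertices. Further, let
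$$
\frac1{\pi_e(x)}=\max\Big\{1,\ \max_{s=2,4,\dots,k}\Big(\frac{|x|}{2\|\xi_e\|_s}\Big)^s\Big\},
\qquad\hbox{so that}\quad\E\frac1{\pi_e(\xi_e)}\le2.
\eqno(4.12)
$$
We abbreviate $\pi_e=\pi_e(\xi_{h(e)})$ and put $\mu=\min_J\prod_{v\in J}n_v\prod_{e\in J}\pi_e$. The number $\pi_e$ will play the role of an edge probability.

Let $\kappa=1/(2dC_1)$. If $\phi(\xi,h')>0$, call a slot $a$ {\it essential} for $h'$ when $\D_{h'(B)\cup\{a\}}>\kappa\D_{h'(B)}$ for some $B\in\CP$. The slots of $h'$ are essential. By (4.3), at most $d^2/\kappa^2$ slots are essential for $h'$.

Call $a$ {\it influential} for $(\xi,h_J)$ if it is essential with probability greater than $1/(2d)$ when $h'$ is drawn from $Q(\cdot\,|\xi,h_J)$. There are at most $2d^3/\kappa^2$ such slots. We say that $J$ is {\it closed} if no slot $h(e)$ with $e\notin J$ is influential for $(\xi,h_J)$.

\st{Lemma 4.4.} {\it The following statements hold typically:

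\vskip 0.1cm\noindent a) $cY\le\Sigma\le CY$;

\noindent b) $\psi(k\D_{h(B)}/Y)\le Ck/N_B$ for all non-empty $B\subset E$, and $\theta_{h(e)}\le C/N_e$ for all $e$;

\noindent c) $1/\mu\le CY^k/\E X^k$;

\noindent d) every subgraph $J$ lies in a closed subgraph $\bar J$ with $N_{\bar J}\le CN_J$, and $N_e\le C$ whenever $h(e)$ is influential for the empty subgraph.}

\pf Use (4.2) with $\beta_F=\min(1,k\D_F/K)$. Since $|\CP|\le k-1$, we get
$$
Y^{k-1}\Sigma\le e^dR\,\max(K,Y)^{k-1}.
\eqno(4.13)
$$
Condition on the moduli of the entries. By (4.5), (4.6) and H\"older's inequality, the conditional mean of the right-hand side on the event $K>\lambda R$ is at most $(CR)^k(C/\lambda)^k$. Hence $Q(K>\lambda R)\le(C/\lambda)^k$ by Lemma 4.3. So typically $K\le CY$, and then (4.13) gives $\Sigma\le CY$.

The bound $\Sigma\ge cY$ follows from (4.11) with $\nu(\xi)=P(\xi)Y^k/\E Y^k$.

For b), apply (4.11) conditionally on $\xi$, with $\nu(F)=\psi(k\D_F/K)/k$ and with $\nu(a)=\theta_a$.

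For c), apply it to $(\xi,h_J)$ with $\nu=P(\xi)\prod_{v\in J}n_v^{-1}\prod_{e\in J}(2\pi_e)^{-1}$, whose mass is at most $1$ by (4.12). Then use $Q(\xi,h_J)\le Q(\xi)\le CP(\xi)Y^k/\E X^k$.

For d), condition on $(\xi,h_J)$ and let $\nu$ equal $\kappa^2/(2d^3)$ on the influential slots of class $e$. If $h(e)$ is influential, (4.11) shows that adding $e$ and its vertices to $J$ multiplies $N_J$ by at most $C$. After at most $d$ such steps the subgraph is closed. $\Box$

\vskip 0.2cm
Call $e$ {\it dominant} if $N_e\le N_0$, where $N_0$ is large compared with the constants of Lemma 4.4. Put
$$
\tau_e=1+k/N_e,\qquad \tau_S=1+\sum_{e\in S}\tau_e\quad(S\subset E).
$$
By b), $\D_{\{h(e)\}}/Y\le C\max\{1/N_e,1/\sqrt{kN_e}\}$. Suppose that $S$ contains no dominant edge, and that $\xi'$ is obtained by changing signs of entries in $h(S)$ or replacing them by zero. Then (4.4) and Lemma 4.1 b) give $Y(\xi')\le2Y(\xi)$ and $Y(\xi')\ge(1-x)Y(\xi)$ with $x\le\min(1/2,C\tau_S/k)$. Thus
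$$
\frac12\le\frac{Y(\xi')}{Y(\xi)}\le2,\qquad Y(\xi')^{k-1}\ge e^{-C\tau_S}Y(\xi)^{k-1}.
\eqno(4.14)
$$

\subsection{Removal of entries}

Fix $S\subset E$, and let $\eta$ be the array $\xi$ with the entries in $h(S)$ replaced by zero. Define the marks $\zeta_v=h(v)$ and $\zeta_e=\xi_{h(e)}$, and write $\zeta_J=(\zeta_c)_{c\in J}$. Put $r_e(x)=P(\xi_e=x)/P(\xi_e=0)$ and
$$
g_S(J)=-\ln Q(\zeta_J|\eta)+\sum_{e\in S\cap J}\ln r_e(\zeta_e).
\eqno(4.15)
$$
This function measures the information needed to restore the marks on $J$. The following comparison with $N_J$ is the main step of the proof.

\st{Lemma 4.5.} {\it Typically, if $S$ contains no dominant edge, then
$$
g_S(J)\ge\ln N_J-C\tau_S\ \hbox{ for all }J,\qquad
g_S(J)\le\ln N_J+C\tau_S\ \hbox{ for closed }J.
\eqno(4.16)
$$}

\pf For a system of marks $\zeta'$ with vertex part $h'$, let $W(\xi,\zeta')$ equal $W(\xi,h')$ if $\xi_{h'(e)}=\zeta'_e$ for all $e$, and zero otherwise. Let $\xi[\zeta']$ be the array in which the entry at $h'(e)$ is overwritten by $\zeta'_e$ for each $e\in S$. For an arbitrary array $\xi$ and given $\zeta_J$, define
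$$
\CU_J(\xi)=\sum_{\zeta':\,\zeta'_J=\zeta_J}W(\xi,\zeta'),\qquad
\CV^+_J(\xi)=\sum_{\zeta':\,\zeta'_J=\zeta_J}W(\xi[\zeta'],\zeta')\prod_{e\in S\setminus J}r_e(\zeta'_e).
$$
Let $\CV_J(\xi)\le\CV_J^+(\xi)$ be the last sum restricted to those $\zeta'$ for which $\xi$ vanishes on $h'(S)$. Then
$$
Q(\xi,\zeta_J)=\frac{P(\xi)}Z\,\CU_J(\xi),\qquad
Q(\eta,\zeta_J)=\frac{P(\eta)}Z\,\CV_J(\eta)\prod_{e\in S\cap J}r_e(\zeta_e).
\eqno(4.17)
$$
At the random pair we have $\CU_J(\xi)=Y^{k-1}\Sigma_J$, $N_J=\CU_\emptyset(\xi)/\CU_J(\xi)$ and $g_S(J)=\ln(\CV_\emptyset(\eta)/\CV_J(\eta))$. It is therefore enough to prove that
$$
\CV_J(\eta)\ge e^{-C\tau_S}\,\CU_J(\xi)\quad\hbox{if $J$ is closed or empty},
\eqno(4.18)
$$
and
$$
\CV_J(\eta)\le C\,\CU_J(\xi)\quad\hbox{for all }J.
\eqno(4.19)
$$

To prove (4.18), apply (4.11) to $(\eta,\zeta_J)$. As $\nu$ take the law of the same pair when only the entries in $h(S\cap J)$ are replaced by zero. By (4.17), typically $\CV_J(\eta)\ge c\,\CU_J(\xi')$, where $\xi'$ is $\xi$ with the entries in $h(S\setminus J)$ replaced by zero.

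None of these slots is influential for $(\xi,h_J)$. This holds by definition for closed $J$, and by Lemma 4.4 d) for the empty subgraph. Hence at least half of the sum $\Sigma_J$ comes from those $h'$ for which none of these slots is essential. For such $h'$ the product $\xi_{h'}$ is unchanged, and by (4.4) each $\D_{h'(B)}$, $B\in\CP$, keeps at least half of its value. Now (4.14) gives $\CU_J(\xi')\ge e^{-C\tau_S}\CU_J(\xi)$, and (4.18) follows.

We turn to (4.19). For $\sigma\in\{\pm1\}^{S\setminus J}$, let $\xi^\sigma$ be $\xi$ with the entries in $h(S\setminus J)$ multiplied by $\sigma$. Fix $\zeta'$ with $\zeta'_J=\zeta_J$. The array $\eta[\zeta']$ is obtained from each $\xi^\sigma[\zeta']$ by replacing the entries in $h(S)\setminus h'(S)$ by zero. These slots do not belong to $h'(E)$.

This replacement does not increase $R$, and it increases each $\D_F$ by at most a constant factor. Moreover, $X(\eta[\zeta'])$ is the mean of $X(\xi^\sigma[\zeta'])$ over $\sigma$, so $Y(\eta[\zeta'])\le Y(\xi^\sigma[\zeta'])$ for some $\sigma$. By the monotonicity of $W$,
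$$
\CV_J(\eta)\le C\sum_\sigma\CV^+_J(\xi^\sigma).
\eqno(4.20)
$$

Independence of the entries and (4.8) give
$$
\E_Q\frac{\CV_J^+(\xi)}{\CU_J(\xi)}\le\frac1Z\sum_{\zeta'}\E W(\xi,\zeta')\prod_{e\in S\setminus J}\frac1{P(\xi_e=0)}\le2^d.
$$
For fixed $\sigma$, the map $(\xi,h)\mapsto(\xi^\sigma,h)$ is an involution that preserves $P(\xi)$ and $\zeta_J$. So we may use (4.11) with
$$
\nu(\xi,h)=2^{-d}\,Q(\xi^\sigma,h)\,\CV^+_J(\xi^\sigma)/\CU_J(\xi^\sigma).
$$
We obtain that typically
$$
\CV^+_J(\xi^\sigma)\le C\,W(\xi,h)\frac{\CU_J(\xi^\sigma)}{W(\xi^\sigma,h)}
=C\,W(\xi,h)\sum_{h':\,h'_J=h_J}\frac{\phi(\xi^\sigma,h')}{\phi(\xi^\sigma,h)}.
$$
By (4.4) and (4.14), $\phi(\xi^\sigma,h')\asymp\phi(\xi,h')$ uniformly in $h'$. The right-hand side is therefore at most $C\,\CU_J(\xi)$. Together with (4.20) this gives (4.19). Lemma 4.5 is proved. $\Box$

\vskip 0.2cm
Order the elements of $V\cup E$ so that every edge comes after its vertices. The initial segments are then subgraphs. Let $z_c$ be the increment of $g_S$ when $c$ is added to the segment preceding it, and write $z(J)=\sum_{c\in J}z_c$. Thus $z(J)=g_S(J)$ on initial segments. Typically, for all $S$ and all such orders,
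$$
z_v\le\ln n_v+C,\qquad z_e\le\ln\pi_e+C\ \ (e\in S),\qquad z_e=0\ \ (e\notin S),
\eqno(4.21)
$$
and
$$
z(J)\le g_S(J)+C\quad\hbox{for all subgraphs }J.
\eqno(4.22)
$$

To see this, apply (4.11) to $\zeta_c$, given $\eta$ and the preceding marks. The choices $\nu=1/n_v$ and $\nu(x)=P(\xi_e=x)/(2\pi_e(x))$ give the two inequalities in (4.21). If $e\notin S$, then $\zeta_e$ is determined by $\eta$ and the marks of its vertices, so $z_e=0$. For (4.22), let $\nu$ be the law of $\zeta_c$ given $\eta$ and only those preceding marks that belong to $J$, and sum over $c\in J$.

\subsection{Construction of the profile}

Fix a pair $(\xi,h)$ for which all the typical statements hold. The error $C\tau_S$ in (4.16) is not bounded, so a single choice of $S$ does not give the profile we need. Duality allows us to choose $S$ so that this error is absorbed.

\st{Lemma 4.6.} {\it If $\Lambda=\Lambda(H)$ is large enough, the following system has a solution $z\in{\mathbb R}^{V\cup E}$:

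\vskip 0.1cm\noindent (i) $z_v\le\ln n_v+\Lambda$ and $z_e\le\Lambda$ for all $v$ and $e$;

\noindent (ii) $z_e\le\ln\pi_e+\Lambda\tau_e$ for all non-dominant $e$;

\noindent (iii) $z(J)\le\ln N_J+\Lambda$ for all closed $J$;

\noindent (iv) $z(J)\ge-\Lambda$ for all subgraphs $J$;

\noindent (v) $z(H)\ge\ln N_H-\Lambda$.}

\pf Suppose that it has none. By Farkas' lemma, there are non-negative multipliers for which the weighted sum of the slacks of these inequalities is a negative number independent of $z$. The multipliers can be taken on an extreme ray of a pointed cone that is determined by the left-hand sides alone. For given $H$ there are finitely many such cones. After scaling, all non-zero multipliers therefore lie in $[1,C]$, with $C$ independent of $\Lambda$.

Let $S$ be the set of edges whose inequality (ii) has a non-zero multiplier. It contains no dominant edge. Let $\gamma_J$ be the multipliers of (iv), and put $\gamma(c)=\sum_{J\ni c}\gamma_J$. Since $\gamma(v)\ge\gamma(e)$ for $v\in e$, we can order $V\cup E$ by decreasing $\gamma$ with every edge after its vertices. Take the vector $z$ of Subsection 4.4 for this $S$ and this order.

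The level sets of $\gamma$ are initial segments. By (4.16) and $N_J\ge1$,
$$
\sum_J\gamma_Jz(J)=\int_0^{\max\gamma}g_S(\{c:\gamma(c)>x\})\,dx\ge-C\tau_S.
$$
So the inequalities (iv) have total weighted slack at least $\Lambda\sum_J\gamma_J-C\tau_S$. By (4.16), (4.21) and (4.22), each of the inequalities (i), (iii) and (v) has slack at least $\Lambda-C\tau_S$. For $e\in S$, the slack of (ii) is at least $\Lambda\tau_e-C$.

At least one multiplier is non-zero. The total weighted slack is thus at least
$$
\Lambda\max\Big\{1,\sum_{e\in S}\tau_e\Big\}-C\tau_S\ge(\Lambda/2-C)\tau_S.
$$
This is positive for large $\Lambda$, a contradiction. $\Box$

\vskip 0.2cm
Take a solution $z$ and put $x_c=\exp(z_c-\Lambda)$. Then $x_v\le n_v$, $x_e\le1$, $x^J\ge c$ for all $J$, and $x^H\ge cN_H$. By Lemma 4.4 d) and (iii), every $B\subset E$ lies in a subgraph $J$ with $x^J\le CN_B$. Let $J_0$ be the union of these subgraphs for the dominant edges. By (2.2), $x^{J_0}\le C$.

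Lemma 5.1 below now provides a profile $y$ and a subgraph $J_1\supset J_0$ such that $y=x$ outside $J_1$ and
$$
y^{J_1}=1,\qquad\prod_{e\in J_1}\frac{y_e}{\pi_e}\le\frac1\mu,\qquad y^H\ge cN_H,\qquad\Phi_B(y)\le CN_B.
\eqno(4.23)
$$

By (4.12), $|\xi_{h(e)}|\le2\|\xi_e\|_s\pi_e^{-1/s}$ for all even $s\le k$. If $e\notin J_1$, then $e$ is not dominant and $y_e\le\pi_e\exp(\Lambda\tau_e)$. Every $s$ allowed in (2.4) satisfies $s\ge c\tau_e$, and so
$$
|\xi_{h(e)}|\le C\omega_e(y),\quad e\notin J_1.
$$
If $e\in J_1$, then $\Phi_e(y)=1$ and only $s=k$ is allowed. Hence
$$
|\xi_{h(e)}|\le2\omega_e(y)(y_e/\pi_e)^{1/k},\quad e\in J_1.
$$
Combining these bounds with Lemma 4.4 a), b) and (4.23), we get
$$
cY\le\Sigma=N_H\,\phi(\xi,h)\le Cy^H\prod_e|\xi_{h(e)}|\prod_{B\in\CP}\min\Big\{1,\sqrt{k/\Phi_B(y)}\Big\}\le C\,T_k(H)\,\mu^{-1/k}.
$$
By Lemma 4.4 c), $\mu^{-1/k}\le CY/\|X\|_k$. Dividing by $Y>0$ gives $\|X\|_k\le CT_k(H)$. Theorem 2.1 is proved. $\Box$

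\subsection{Proof of Theorem 2.2}

Fix a graph $H$ from (2.7) with non-root vertex set $V$, and put $m=\lfloor(n-r)/|V|\rfloor\ge cn$. Choose disjoint sets $I_v\subset\{r+1,\dots,n\}$ of size $m$. Restricting $\tilde X_H$ to the maps with $h(v)\in I_v$ gives a sum $X_H^\circ$ of the form (2.1).

We have $\|X_H^\circ\|_k\asymp T_k(H)$ by Theorem 2.1, because the sums (2.1) with parts of size $m$ and of size $n$ have comparable norms. Indeed, shrinking the parts is a conditional expectation, and $[n]$ is the union of boundedly many disjoint sets of size at most $m$.

Averaging $X_H^\circ$ over the choice of the sets $I_v$ gives $\tilde X_H$ times a number that is at least $c$. So $\|\tilde X_H\|_k\le CT_k(H)$, and the upper bound in (2.9) follows.

For the lower bound we isolate $c_HX_H^\circ$ in $X-\E X$. Keep each entry in a slot of class $e$ with probability $t_e$, independently, and average over all other entries. On average over the kept set, this operation is a contraction of $L^k$. It multiplies a centered monomial supported on the slots by $\prod_et_e^{d_e}$, where $d_e$ is its degree in class $e$, and it kills the other monomials.

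By Lagrange interpolation, the coefficient of $\prod_et_e$ has norm at most $C\|X-\E X\|_k$. This coefficient is the part of $X$ formed by the monomials that use exactly one slot of each class and nothing else. In it we may symmetrize the entries.

Now take an independent random sign for every $v\in V$, every $i\in I_v$ and every pair of distinct edges $e,e'$ containing $v$. Multiply by this sign the entries of the classes $e$ and $e'$ that are incident to $i$. The joint law of the entries does not change. Averaging over the new signs leaves exactly those monomials whose slots agree at every vertex.

What remains is the symmetrized sum $X_H^\circ$, multiplied by $c_H$ and by the number of root-preserving automorphisms of $H$. Hence $|c_H|T_k(H)\le C\|X-\E X\|_k$, which proves (2.9).

The first inequality in (2.10) is Markov's inequality. By (2.6), (2.9) and Lemma 5.2 below, $\|X-\E X\|_{2k}\le C\alpha^d\|X-\E X\|_k$. The Paley-Zygmund inequality for $(X-\E X)^k$ then gives the second one. Theorem 2.2 is proved. $\Box$

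\section{Auxiliary facts and discussion}

\subsection{Correction of an approximate profile}

\st{Lemma 5.1.} {\it Let $\pi_e\in(0,1]$ and $\mu=\min_J\prod_{v\in J}n_v\prod_{e\in J}\pi_e$. Suppose that positive numbers $x_c$ satisfy $x_v\le n_v$, $x_e\le1$ and $x^J\ge1/\lambda$ for all $J$, and that $x^{J_0}\le\lambda$ for a subgraph $J_0$. Then there are a profile $y$ and a subgraph $J_1\supset J_0$ such that $y=x$ outside $J_1$ and
$$
y^{J_1}=1,\qquad\prod_{e\in J_1}\frac{y_e}{\pi_e}\le\frac1\mu,\qquad y^H\ge\frac{x^H}\lambda,\qquad y^{J\cup J_1}\le\lambda x^J\ \hbox{ for all }J.
$$}

\pf Let $J_1$ minimize $x^J$ over $J\supset J_0$. We define $y$ on $J_1$ in two steps, keeping $y^J\ge1$ for all $J\subset J_1$. Call $J\subset J_1$ tight if $y^J=1$. By (2.2), a union of tight subgraphs is tight.

First put $y_v=n_v$ and choose a minimal admissible vector of values $y_e\in[\pi_e,1]$. Each edge with $y_e>\pi_e$ lies in a tight subgraph. If $J$ is the union of these subgraphs, then
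$$
\prod_{e\in J_1}\frac{y_e}{\pi_e}=\Big(\prod_{v\in J}n_v\prod_{e\in J}\pi_e\Big)^{-1}\le\frac1\mu.
$$
Next decrease the values $y_v$ to a minimal admissible vector. Every vertex of $J_1$ then lies in a tight subgraph. Since $y_e\le1$, it follows that $y^{J_1}=1$.

Put $y=x$ outside $J_1$. By the choice of $J_1$, we have $y^J=y^{J\cap J_1}x^{J\cup J_1}/x^{J_1}\ge1$ for every $J$, so $y$ is a profile. Finally, $y^H=x^H/x^{J_1}$ and $y^{J\cup J_1}=x^J/x^{J\cap J_1}$. $\Box$

\subsection{Comparison of the moments of orders $k$ and $2k$}

The following lemma is an instance of the hypercontraction method; see \cite{KS}.

\st{Lemma 5.2.} {\it If $k\ge2$ is even and the $\xi_e$ are symmetric with $\|\xi_e\|_{2k}\le\alpha\|\xi_e\|_k$, $\alpha\ge1$, then the sum (2.1) satisfies $\|X\|_{2k}\le(6\alpha)^d\|X\|_k$.}

\pf Let $\xi$ be a multiple of some $\xi_e$. Put $m_s=\E\xi^s$ and $b=\sum_{s=1}^k\binom ksm_s\ge m_k$. Expand $\E(1+\xi/(6\alpha))^{2k}$. The terms with $1\le s\le k$ contribute at most $b$, because $\binom{2k}s\le6^s\binom ks$. The terms with $s>k$ contribute at most $4^k6^{-k}(m_k+m_k^2)$. The total is at most $(1+b)^2$.

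Thus $\|u+u'\xi_e/(6\alpha)\|_{2k}\le\|u+u'\xi_e\|_k$ for all real $u,u'$. Apply this to one entry after another, using Minkowski's inequality to exchange the $L^{2k}$- and $L^k$-norms. Since $X$ is homogeneous of degree $d$, the lemma follows. $\Box$

\subsection{Concluding remarks}

Our argument loses constant factors at several places. It therefore does not give the asymptotics of $\|X-\E X\|_k$ up to a factor $1+o(1)$, which \cite{Kh} provides for the vertex degree. The constants also depend on the degree of the polynomial. The spectral questions that motivate \cite{Kh}, in particular those on the Ihara zeta function, involve walks of growing length and would require control of this dependence. Finally, (2.10) concerns the absolute deviation. For polynomials with coefficients of both signs, we do not determine which of the two tails is the larger one.

\end{document}
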